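# Soft Blocks Make Fixed-Topology Floorplanning PosSLP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Tian and Wong showed that, once the topology and the block shapes are given, min-cost flow minimizes wire length exactly inside a fixed frame. Letting the optimizer also shape the soft blocks keeps the problem convex. We show that their guarantee nevertheless does not extend to this case, unless the sign of an integer given by an arithmetic circuit (the problem PosSLP) can be found in polynomial time.

For a given sequence pair of hard and soft blocks, deciding whether the blocks fit in a given frame is PosSLP-hard. For instances that are promised to fit and have a single two-pin net, estimating the minimum wire length within a factor $1+10^{-6}$ is PosSLP-hard under Turing reductions. Unconditionally, some instances with $m$ blocks have rational legal placements, but each of them needs $2^{\Omega(\sqrt m)}$ bits. These results hold even if no soft block may change its width by more than one percent. They require the frame to be respected exactly.

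## 1. Introduction

A floorplanner usually searches over topologies and evaluates each one by computing block positions. Tang, Tian and Wong [13] made this evaluation exact for wire length. Their algorithm Min-wire finds optimal positions by min-cost flow, and a negative-cycle test decides whether a frame and other constraints can be met. Soft blocks are among the features they support, but the shapes are chosen by an outer search, so the guarantee applies to the shapes that search supplies. We ask whether an exact polynomial algorithm can choose the shapes too.

Block shaping has a long history. With discrete choices of shape it is NP-hard for general topologies [12]. With continuous choices it is convex, and it has been treated by geometric and convex programming [7, 9, 16], Lagrangian relaxation [17] and slack-driven iteration [15]. These methods work to a numerical tolerance.

The only earlier lower bound we know for the continuous problem is elementary. A row of blocks with areas $A_i$, each at least as wide as it is tall, fits in width $W$ exactly when $\sum_i\sqrt{A_i}\le W$. This comparison is not known to be in P. However, the sum is easy to approximate, so the example does not obstruct approximation.

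In this paper we prove PosSLP-hardness, both for fitting the blocks and for approximating wire length. A polynomial algorithm for PosSLP would decide in polynomial time every language that can be decided with polynomially many exact arithmetic operations and comparisons, starting from rational constants [1]. Comparing sums of square roots is one such problem.

The closest earlier result is the PosSLP-hardness of semidefinite feasibility, due to Tarasov and Vyalyi [14]. Semidefinite programs may contain arbitrary linear equations. Our instances have only rectangles, a sequence pair and a frame, and this causes two difficulties. A displacement passed through a soft block is distorted, so our arithmetic is only approximate. Also, convexity lets a displacement $z$ consume about $z^2$ of white space, but does not let it create that much. We overcome this with an exact recurrence that leaves a doubly exponentially small positive amount of white space. We then compute with unit quaternions, whose products can be written using only subtracted squares.

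Three ideas are borrowed. Multiplication by commutators appears in [2] and in the Solovay–Kitaev algorithm [3]. Simulating arithmetic by curved constraints at a very small scale appears in [6]. Etessami and Yannakakis [4] showed, for equilibria, that approximating an exact solution can be PosSLP-hard.

Section 2 recalls the definitions. Section 3 gives the reduction. Section 4 treats wire length, the size of placements and enlarged frames, and Section 5 concludes.

## 2. Preliminary

A sequence pair $(X,Y)$ consists of two orderings of the blocks. Suppose $p$ precedes $q$ in $Y$. Then $p$ must lie to the left of $q$ if it also precedes $q$ in $X$, and below $q$ otherwise. Every non-overlapping placement satisfies some sequence pair, and one can be found in polynomial time [8, 11].

A *hard* block has a fixed width and height. A *soft* block has a fixed area and an interval of allowed widths. Pins are at block centers, and the length of a net is the half perimeter of its bounding box.

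A *straight-line program* starts from the integer 1 and executes $n$ instructions, each of which adds, subtracts or multiplies two earlier values. All its values have absolute value at most $2^{2^n}$. PosSLP asks whether the last value is positive [1]. Replacing that value $v$ by $2v-1$, we may assume it is nonzero.

## 3. Problem and Reduction

**Problem 1.** *Given hard and soft blocks, a sequence pair, a frame and a set of nets, call a choice of shapes and positions legal if it satisfies the sequence pair and stays in the frame. Decide whether a legal placement exists, and if so find the minimum total wire length.*

We first realize certain systems of inequalities as floorplans. We then build circuits from these systems and use the circuits to simulate straight-line programs.

### 3.1 Lanes and Links

Let $\delta=1/1000$. We use five increasing functions

$$f_\lambda(z)=\frac{\lambda z}{1+\beta z}\qquad(z>-1/\beta),$$

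with the parameters below. We write $f$ for $f_1$.

| $\lambda$ | 1 | 2 | 1/2 | 1/5 | 1/6 |
|---|---|---|---|---|---|
| $\beta$ | 1/2 | 1/2 | 5 | 1 | 1 |
| $w=(1+\lambda)/\beta$ | 4 | 6 | 3/10 | 6/5 | 7/6 |

A *lane system* has a real variable $z_c$ for each of its *cells* $c$. The cells are partitioned into *lanes* of at most ten cells. Each lane has a rational bound $\kappa$, with $|\kappa|\le\delta$, and imposes

$$\sum_{c\text{ in the lane}}z_c\le\kappa. \tag{1}$$

There are also *links*, numbered $1,\dots,N$. A link of type $\lambda$ goes from a cell $c$ to a cell $d$ of another lane and imposes

$$z_c>-1/\beta,\qquad -z_d\le f_\lambda(z_c). \tag{2}$$

We make three structural requirements.

- Every cell meets a link.
- The cells of each lane are ordered so that all links at one cell have smaller numbers than all links at the next.
- Link $N$ has type 1 and ends in a *terminal cell* $e$. This cell meets no other link and forms a lane by itself, with bound 0.

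Each link is realized by two soft blocks. One has nominal size $w\times\lambda$ and belongs to $c$. The other has nominal size $w\times1$ and belongs to $d$. Their areas are the nominal areas, and their allowed widths may be any interval containing $[w-\delta,w+\delta]$. For positive widths $w+z_c$ and $w+z_d$, their total height is at most its nominal value exactly when

$$\frac{w\lambda}{w+z_c}+\frac{w}{w+z_d}\le\lambda+1. \tag{3}$$

This rearranges to $1/(w+z_d)\le(1+\beta z_c)/(w+z_c)$, which is equivalent to (2).

Let $S=20(N+2)$, and take a frame of width $W=(N+1)S$ and height $(2N+1)S$. Draw a *nominal placement* as follows.

1. **Columns.** Link $j$ gets the line $x=jS$, from the bottom of the frame to the top.
2. **Rows.** Number the soft blocks $r=1,\dots,2N$, keeping those of each lane consecutive. Block $r$ gets the line $y=rS$.
3. **Plates.** Number the lanes $1,2,\dots$. Between consecutive cells of lane $\ell$, put a hard block of width 1 with its left side at $x=jS+S/2+2\ell$, where $j$ is the last link at the earlier cell. It extends from 5 below the lane's lowest row to 5 above its highest row. Restrict each row to the part between the plates or frame sides that bound its cell.
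4. **Intersections.** Center each soft block where its row meets its link's column. In each column, shift the upper soft block right by $1/20$. At every other intersection of a row $r$ and a column $j$, center a hard block of half-width $10+r$ and half-height $10+j$.
5. **Rods.** Cover each remaining segment of a row or column by a hard block of thickness $1/10$, centered on the segment.
6. **Net.** Cut a piece of length 1 from the left end of the rod immediately to the right of the soft block of $e$. The only net joins this piece to that soft block.

This gives $O(N^2)$ non-overlapping blocks. Fix a sequence pair satisfied by the drawing. Afterwards, in each lane, reduce by $\kappa$ the length of every rod that touches the right side of the frame. This completes the instance.

The offsets in the drawing prevent unintended constraints. Relative to a column, vertical sides occur at $\pm1/20$, $\pm w/2$, $\pm w/2+1/20$ and $\pm(10+r)$. All other vertical sides lie at plates, at the frame or at the cut in step 6. Relative to a row whose soft block has height $h\ge1/6$, horizontal sides occur at $\pm1/20$, $\pm h/2$, $\pm5$ and $\pm(10+j)$. These lists give the following property of the nominal placement.

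> $(*)$ If the right side of one block and the left side of another differ in $x$ by less than $1/30$, then the two blocks abut along a segment. The same holds for top and bottom sides.

Two blocks that abut along a segment admit only one relation, so the sequence pair contains that relation.

Now take any legal placement. Let $z_c$ be the maximum, over the soft blocks of cell $c$, of actual width minus nominal width. In each cell of a lane choose a row attaining the maximum. These rows and the plates form a left-to-right chain of total width $W+\sum z_c-\kappa$, which gives (1). Each column is a bottom-to-top chain, so its two soft blocks have total height at most $\lambda+1$. Their widths are at most $w+z_c$ and $w+z_d$, which gives (3). The net has length at least $(5+z_e)/2$.

Conversely, take a solution with all $|z_c|\le\delta$, and give the soft blocks of $c$ their nominal widths plus $z_c$. Pack each lane from the left and each column from the bottom. Leave the remaining coordinates at their nominal values, except that the piece from step 6 is moved vertically to line up the two pins.

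By (1) and (3), all blocks stay in the frame, and the relations between abutting blocks hold by construction. A soft block's height changes by at most $4\delta$, so every side moves by at most $11\delta$. Since $22\delta<1/30$, property $(*)$ shows that all other relations hold too. We have proved the following.

**Lemma 1.** *Every legal placement yields a solution of the lane system and has wire length at least $(5+z_e)/2$. Every solution with all $|z_c|\le\delta$ is realized by a legal placement of wire length exactly $(5+z_e)/2$.*

### 3.2 Circuits

For $|d|<2$, put

$$g(d)=-f(d)-f(-d)=\frac{d^2}{1-d^2/4}.$$

A *circuit* is an acyclic network, with unrestricted fan-out, of three kinds of gates.

- A *sum gate* computes $\kappa+\sum_i f_{\lambda_i}(z_i)$ from zero to nine inputs, where $\kappa$ is rational and $|\kappa|\le\delta$.
- A *square gate* computes $-g(\min\{0,f(z)\})$.
- A *root gate* computes $\sqrt{z/(1+3z/4)}$.

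Each gate is nondecreasing in its inputs. Let $\rho=\delta/3$. A circuit is *admissible* if all gate values lie in $[-\rho,\rho]$ and all root gates have nonnegative inputs.

To turn an admissible circuit into a lane system, first delete the gates that do not lead to the output. Each remaining gate gets an *output cell*, from which links go to the gates that use it. Unless stated otherwise, links have type 1 and lanes have bound 0. Below, $z$ and $z_i$ are the variables of the output cells feeding the gate.

**Sum gate.** Use one lane with bound $\kappa$. It has one cell receiving each input link, of type $\lambda_i$, followed by the output cell. By (1) and (2), the output variable is at most $\kappa+\sum f_{\lambda_i}(z_i)$.

**Square gate.** Use a lane with cells $c,c'$, and let the input link end in $c$. Feed $c$ and $c'$ into the lane of a two-input sum gate, which supplies the output cell. Put $d=-z_c$. Then $d\le f(z)$ and $z_{c'}\le d$, and (2) forces $|d|<2$. The output variable is therefore at most

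$$f(-d)+f(d)=-g(d)\le-g(\min\{0,f(z)\}).$$

Equality is attained with $z_{c'}=d=\min\{0,f(z)\}$.

**Root gate.** Use a lane with cells $c',c$, where $c$ is the output cell. A second lane has three cells, receiving links from the input, from $c'$ and from $c$. Put $d=z_c$. Then $z_{c'}\le-d$ and $|d|<2$, and the second lane gives $g(d)\le f(z)$. This means $d^2\le z/(1+3z/4)$. Equality is attained with $z_{c'}=-d$.

Number the links gate by gate in topological order, taking the links that enter a gate's lanes in the order listed. Finally, link the circuit's output cell to the terminal cell. The structural requirements then hold.

By induction, in every solution each output variable is at most the value of its gate. These bounds are attained simultaneously by making all links tight as above, and then every variable has absolute value at most $\delta$. If the circuit has value $V$, the terminal cell requires $-f(V)\le z_e\le0$. Lemma 1 now gives the following.

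**Lemma 2.** *An admissible circuit with output value $V$ can be converted in polynomial time into an instance of Problem 1 that has a legal placement if and only if $V\ge0$. In that case the minimum wire length is $(5-f(V))/2$.*

### 3.3 A Very Small Amount of White Space

Let $u_0=10^4$ and $u_{k+1}=u_k^2-5$. By induction,

$$9999^{2^k}+1\le u_k\le10^{4\cdot2^k}.$$

Define

$$a_k=\frac1{u_k-4},\qquad b_k=-\frac1{u_k+4}.$$

The numbers $a_0$ and $b_0$ are sum gates without inputs. Two further sum gates advance the sequence exactly:

$$f_{1/6}(a_k)+f_{1/6}(b_k)=\frac16\left(\frac1{u_k-3}-\frac1{u_k+3}\right)=\frac1{u_k^2-9}=a_{k+1},$$

$$f_{1/2}(a_k)+f_{1/2}(b_k)=\frac12\left(\frac1{u_k+1}-\frac1{u_k-1}\right)=\frac{-1}{u_k^2-1}=b_{k+1}.$$

**Lemma 3.** *An admissible circuit with $2k+2$ gates computes $a_0,b_0,\dots,a_k,b_k$.*

### 3.4 Arithmetic with Unit Quaternions

A *quaternion program* takes products and inverses, starting from the unit quaternions

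$$1,\qquad \mathbf i,\qquad \omega=\tfrac12(1+\mathbf i+\mathbf j+\mathbf k),\qquad \zeta=\tfrac15(3+4\mathbf i).$$

Conjugation by $\omega$ maps $\mathbf i\mapsto\mathbf j\mapsto\mathbf k\mapsto\mathbf i$. A unit quaternion $p$ *represents $v$ at scale $s$ with error $\eta$* if

$$|p-1-sv\,\mathbf i|\le s\eta.$$

Suppose $p$ and $q$ represent $v$ and $v'$ at scale $s$ with error $\eta\le1$. Let $B\ge1$ bound $|v|$ and $|v'|$, so that $|p-1|,|q-1|\le2sB$.

**Addition and negation.** The inverse of $p$ is its conjugate, and represents $-v$ with error $\eta$. The identity

$$pq-1=(p-1)+(q-1)+(p-1)(q-1) \tag{4}$$

shows that $pq$ represents $v+v'$ at scale $s$ with error $2\eta+4sB^2$.

**Multiplication.** Put $\hat q=\omega q\omega^{-1}$ and $p*q=\omega\,p\hat q\,p^{-1}\hat q^{-1}\omega^{-1}$. The difference

$$p\hat q-\hat qp=(p-1)(\hat q-1)-(\hat q-1)(p-1)$$

is within $6s^2B\eta$ of $2s^2vv'\mathbf k$. Also,

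$$p\hat qp^{-1}\hat q^{-1}-1=(p\hat q-\hat qp)(\hat qp)^{-1},\qquad |(\hat qp)^{-1}-1|\le4sB.$$

Hence $p*q$ represents $vv'$ at scale $2s^2$ with error $3B\eta+4sB^3$.

**An accurate representative of 1.** The number $\zeta^{61}$ has argument $0.936\ldots$ degrees. It represents 1 with error at most $5s$, where $s\in[1/64,1/50]$ is its $\mathbf i$-coordinate.

Suppose that $p$ represents 1 at a scale $s\le1/50$ with error $5s$. Then $r=p*p$ represents 1 at scale $2s^2$ with error $19s\le1/2$. So its $\mathbf i$-coordinate $x$ lies in $[s^2,3s^2]$, and $|r-1|\le3s^2$.

Put $p'=r\,(\mathbf i r\mathbf i^{-1})$. Conjugation by $\mathbf i$ negates the $\mathbf j$- and $\mathbf k$-coordinates, and $2(1-\operatorname{Re}r)=|r-1|^2$. Thus (4) gives

$$|p'-1-2x\mathbf i|\le2|r-1|^2\le18s^4.$$

So $p'$ represents 1 at scale $s'=2x\in[2s^2,6s^2]$ with error $5s'$. After $k$ repetitions the scale lies between $64^{-2^k}$ and $8^{-2^k}$.

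**Running a program.** Given a straight-line program with $n$ instructions, take $B=2^{2^n}$ and $k=2n+2$. Execute one instruction per round. In each round, bring every representative still at scale $s$ to scale $2s^2$ by applying $*$ with the representative of 1.

A round turns error $\eta$ into at most

$$3B(2\eta+4sB^2)+4sB^3\le22B^3\max\{\eta,s\}.$$

All errors therefore stay below $5(22B^3)^n8^{-2^k}\le1/100$. The final scale is at least the $2^n$-th power of the initial one.

**Lemma 4.** *A quaternion program of length $O(n^2)$, constructible in polynomial time, represents all values of the given straight-line program with error $1/100$ at a common scale $\sigma\ge64^{-2^{3n+2}}$.*

### 3.5 Completing the Reduction

Let the quaternion program contain $D$ products. For an integer $T$ chosen below, put $t_\ell=1/u_{T+\ell}$ for $0\le\ell\le D$. A gate *holds $v$ at level $\ell$* if its value is $t_\ell(v+\theta)$ with $|\theta|\le\eta_\ell$. For every coordinate $v$ of every quaternion computed so far, we keep one gate holding $v$ and one holding $-v$. All implied constants below are absolute.

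The coordinates of the four starting quaternions lie in $\{0,\frac12,\frac35,\frac45,1\}$. Sum gates with at most four inputs, all equal to $a_T$, hold these numbers at level 0. The same gates fed by $b_T$ hold their negatives. This gives $\eta_0=O(t_0)$. Taking an inverse only renames gates.

To advance one level, we perform the next product and multiply each earlier quaternion by 1. Every coordinate of a product $pq$, and its negative, has the form $\sum_{r=1}^4p_r\tilde q_r$, where $\tilde q$ is a signed permutation of the coordinates of $q$. Both vectors have length one, so

$$\sum_{r=1}^4p_r\tilde q_r=1-\frac12\sum_{r=1}^4(p_r-\tilde q_r)^2. \tag{5}$$

Write $t=t_\ell$ and $\eta=\eta_\ell$, and suppose $\eta\le1$. For each of the eight numbers $d=\pm(p_r-\tilde q_r)$, a two-input sum gate computes $t(d+O(\eta+t))$. A square gate turns this into

$$-t^2\big(\min\{0,d\}^2+O(\eta+t)\big).$$

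One more sum gate applies $f_{1/2}$ to these eight values and adds $f(a_{T+\ell+1})$.

Both $a_{T+\ell+1}$ and $t_{\ell+1}$ equal $t^2(1+O(t^2))$, and $\min\{0,d\}^2+\min\{0,-d\}^2=d^2$. By (5), the new gate holds the required coordinate at level $\ell+1$, with

$$\eta_{\ell+1}=O(\eta_\ell+t_\ell).$$

It follows that every $\eta_\ell$ is at most $2^{O(D)}t_0\le2^{O(n^2)-2^T}$. Take $T=3n+T_0$ for a sufficiently large absolute constant $T_0$. Then all these errors are at most $\sigma/100$. The new gates have values $O(t_0)$, so the circuit is admissible. Reading the $\mathbf i$-coordinates at level $D$ and putting $\varepsilon=\sigma t_D$, we obtain the following.

**Lemma 5.** *From a straight-line program with $n$ instructions, one can construct in polynomial time an admissible circuit and an integer $K=O(n^2)$ with this property. For some $\varepsilon\ge2^{1-2^K}$, each value $v$ of the program has a designated gate whose value is within $\varepsilon/50$ of $\varepsilon v$.*

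The reduction can be summarized as follows.

**Algorithm Encode**

1. Convert the straight-line program into a quaternion program.
2. Build the circuit of Lemma 5, with the gate of the last value as its output.
3. Convert the circuit into a lane system.
4. Draw the nominal placement and extract the instance.

The last value is a nonzero integer, so the output gate has the same sign. The only nonzero lane bounds are $a_0$ and $b_0$. Lemma 2 gives our first theorem.

**Theorem 1.** *Deciding whether hard and soft blocks with a given sequence pair fit in a given frame is PosSLP-hard under polynomial-time many-one reductions. This holds even if the soft blocks come from a fixed finite list, their widths may vary by only one percent, and all hard-block and frame dimensions are polynomially bounded multiples of a fixed unit.*

Lemma 1 allows any wider range of widths. So the results also hold when soft blocks may take every aspect ratio between $1/8$ and 8, or every aspect ratio at all.

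## 4. Discussion of Consequences

### 4.1 Approximating Wire Length

Theorem 1 leaves open whether wire length can be estimated when the blocks are known to fit. Suppose an algorithm does this with additive error $10^{-5}$. We use it to decide PosSLP in three steps.

**Creating a constant ratio.** Let $x$ be the last value of the program, so that $1\le|x|\le2^{2^n}$. If $1\le|x|\le M^2$, the standard scaled Newton step

$$x'=\frac{x^2+M^2}{2Mx}$$

preserves the sign and gives $1\le|x'|\le M$. Apply it with $M=2^{2^j}$ for $j=n-1,\dots,0$, keeping $x$ as a quotient $A/C$ of integers. This takes $O(n)$ more instructions and ends with $1\le|x|\le2$.

The integers $P_\pm=3C^2\pm AC$ are positive. One is at least twice the other, and $P_+$ is the larger exactly when $x>0$. Apply Lemma 5 to the extended program. The gates for $P_\pm$ have values in $[2^{-2^K},\rho]$, in the same order as $P_\pm$ and with ratio at least $3/2$.

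**Raising the scale.** Five gates $f_{1/6}$ followed by a root gate compute

$$G(z)=\sqrt{\frac{z}{7776+9330.75\,z}}.$$

For $0<z\le\rho$ we have

$$\frac{\sqrt z}{100}\le G(z)\le\rho,\qquad \frac{d\log G}{d\log z}\ge\frac13.$$

Apply $G$ a total of $K$ times to each of the two gates. The resulting admissible circuits have values $V_\pm\ge10^{-4}/2$, with ratio at least $(3/2)^{3^{-K}}$. Hence

$$|f(V_+)-f(V_-)|\ge10^{-5}\,3^{-K}, \tag{6}$$

and the sign of the difference is the answer.

**Reading the digits.** Let $V$ be either value. Suppose we know a rational $\kappa\ge0$ with

$$0\le f(V)-\kappa\le2^{-j}\rho.$$

For $j=0$ we can take $\kappa=0$. Put $y=2^j(f(V)-\kappa)\in[0,\rho]$. Append a sum gate computing $f(V)-\kappa$, followed by $j$ gates $f_2$. The circuit is admissible, its value $V'$ is nonnegative, and

$$f(V')=\frac{y}{1+(1-2^{-j-1})y}.$$

Thus $|f(V')-y|\le\rho^2$. By Lemma 2 the corresponding floorplan fits, and the assumed algorithm determines $y$ within $2\cdot10^{-5}+\rho^2<\rho/8$.

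Subtract $\rho/8$ from this estimate, round down to a multiple of $\rho/4$, and replace a negative result by 0. The result $\tilde y$ satisfies $0\le y-\tilde y\le\rho/2$. Adding $2^{-j}\tilde y$ to $\kappa$ therefore advances $j$ by one, and $\kappa$ has $O(j+1)$ bits. After $O(K)$ rounds for each of $V_+$ and $V_-$, inequality (6) lets us compare them.

Every instance used has minimum wire length between 2 and $5/2$, so a relative error of $10^{-6}$ is also small enough.

**Theorem 2.** *Estimating the minimum wire length in Problem 1, within an additive error $10^{-5}$ or a factor $1+10^{-6}$, is PosSLP-hard under polynomial-time Turing reductions. This holds for instances that are promised to fit, have a single two-pin net, and use the soft blocks of Theorem 1.*

### 4.2 The Size of a Legal Placement

Repeated squaring is known to force solutions of exponential bit length in semidefinite programming; see [10] for Khachiyan's example. Lemma 3 produces a similar effect in a floorplan.

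Take the circuit with output $f_2(a_k)+f(b_k)$. Its value is positive and all its gate values are rational. So the floorplan has a rational legal placement, and it has $m=O(k^2)$ blocks.

In any legal placement, let $z_a$ and $z_b$ be the variables of the output cells of $a_k$ and $b_k$. The last gate and the terminal cell force $f_2(z_a)+f(z_b)\ge0$. Since $z_b\le b_k<0$, we get

$$0<z_a\le a_k<2^{-2^k}.$$

The output cell of $a_k$ has a single soft block, whose width is $6+z_a$. If this width is rational, its denominator exceeds $2^{2^k}$.

**Theorem 3.** *For infinitely many $m$ there is an instance with $m$ blocks, $O(\log m)$-bit data and the soft blocks of Theorem 1 that has a rational legal placement, but in which every such placement contains a width whose denominator has $2^{\Omega(\sqrt m)}$ bits.*

Thus no polynomial-time algorithm can always write down a legal placement in binary fractions, whatever wire length it aims for. This needs no complexity assumption.

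### 4.3 Enlarged Frames

A standard argument shows that the exact frame is essential. Suppose the instance fits and the width intervals have positive rational endpoints. Relax each relation $h=A/w$ to the tangent inequalities at the points of a uniform grid, fine enough that $h\ge A/w-\eta$. The most violated tangent is at a grid point next to $w$. The resulting linear program can therefore be solved in time polynomial in the input size and $\log(1/\eta)$, by the equivalence of separation and optimization [5].

Reset each height to $A/w$ about the block's center, and raise the $r$-th block of $Y$ by $r\eta$. This restores the sequence pair. The frame grows by at most $(m+1)\eta$ in height, and each net grows by at most $m\eta$.

So for any $L$, one can find a placement in a frame enlarged by $2^{-L}$, with wire length at most the original optimum plus $2^{-L}$, in time polynomial in $L$ and the input size. This is consistent with Theorem 2, because the enlargement may reduce the optimum by a constant.

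## 5. Concluding Remarks

With given shapes, wire length can be minimized exactly in a fixed frame in polynomial time [13]. With shapes as variables, a polynomial algorithm remains available if the frame may grow by an exponentially small amount. We have shown that this allowance cannot be removed unless PosSLP is in P, even for deciding fit or estimating the optimum within a small constant factor. If an explicit rational placement is required, it cannot be removed at all.

These are worst-case results, and they do not affect numerical shaping with a tolerance. Our instances use hard blocks to let rows and columns cross, and they contain white space. We leave open whether the hardness persists when every block is soft with a common aspect-ratio range, or when the blocks must tile the frame.
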